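# The Price of a Linear Budget: Lower Bounds for Word-Level AND/OR Certificates in Proof-Carrying BPF

Claude

*Autonomous unpublished manuscript*

## Abstract

Keel is a verified in-kernel checker for the certificates of proof-carrying BPF. It runs in linear time because it rejects certificates that exceed a linear work budget, even when its Lean specification accepts them. One might hope to recover such certificates by restructuring them or by adding rewrite rules. We prove unconditional limits on both remedies for *word-level* certificates. These may use any sound rules of bounded size, metered normalization, and unlimited propositional reasoning about equations, but they do not bit-blast.

First, we construct refinement conditions of size $N$ over bitwise OR for which the specification accepts a certificate of size $O(N)$, while every word-level certificate over OR needs $N^{2-o(1)}$ work. The exponent 2 is optimal. Second, we allow bitwise AND as well, with all its laws including distributivity. We give explicit conditions that then need $\Omega(N\log N/(\log\log N)^2)$ work and have certificates of cost $O(N\log N)$. Both proofs use a twisted two-bit semantics that few proof steps can distinguish from the real one.

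## 1 Introduction

**Keel and its budget.** In proof-carrying BPF, user space supplies a refutation whenever the kernel's verifier cannot establish a safety condition [2]. Cai, Chang and Nagarakatte [1] built Keel, a checker for these refutations, and proved that its C code is sound and runs in linear time. The time bound comes from a counter that is initialized in proportion to the input size. Their refinement theorem goes in one direction: the C code accepts only what the Lean specification accepts.

**What the budget gives up.** The converse fails, and the rule ACI_NORM is one reason. It proves an equation that follows from associativity, commutativity and idempotence (ACI) by flattening both sides. The step has constant size, but its terms are shared and may span the whole pool. A certificate of size $N$ can thus request about $N^2$ work.

This does not show that the work is necessary. A solver could share lemmas between the steps or invent better intermediate terms. A developer could extend the rewrite table, which Keel makes easy. We ask whether these measures can make the budget harmless.

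**A nearly quadratic bound for OR.** For word-level certificates whose terms use only OR, they cannot. We construct $O(N)$ equations of total size $N$, each provable by one ACI_NORM step. Proving all of them takes $N^2/2^{O(\log^{2/3}N)}$ work, for every sound table of bounded-size rules (Theorem 5.1). Handling the equations one at a time is therefore essentially optimal.

**A superlinear bound with distributivity.** Once AND is available, a certificate can reason about arbitrary monotone circuits. We show that word-level certificates over AND and OR still need superlinear work on a second family of conditions, which compare two butterfly networks output by output (Theorem 6.1).

**Scope.** Neither bound uses a complexity assumption. Both extend to constant shifts and masks, extraction and concatenation when the rules are Horn clauses (§7). They do not cover bit-blasting, bitwise negation or arithmetic. Our conditions are worst-case constructions, and we do not claim that real eBPF programs produce them.

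## 2 Background and Motivation

**Terms and conditions.** Fix a bit-vector width $W\ge2$. *Terms* are built from variables, the all-zeros word $0$ and the all-ones word $1$ by bitwise OR ($\vee$) and AND ($\wedge$). An *OR-term* contains no $\wedge$. Equal subterms are stored once, and size counts distinct nodes. Operators of higher bounded arity are read as nested binary ones.

Each of our refinement conditions lists some valid equations and asserts that not all of them hold. To make asymptotic statements meaningful, we assume that a pool index always fits in one storage unit. We measure certificates and budgets in these units.

**Word-level certificates.** We use a model that charges only for reasoning about words.

**Definition 2.1 (Lemmas).** A *pattern* is a Boolean combination of equations between terms that is true for all values of its variables. A *table lemma* is a substitution instance of a pattern with at most $w$ distinct subterms. It *inspects* the instances of these subterms, and it costs 1.

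An *ACI lemma* is an equation whose two sides are built by one operator, $\vee$ or $\wedge$, from exactly the same set of operands. The operands are arbitrary terms. Its cost is the number of distinct nodes from the two roots down to the operands.

**Definition 2.2 (Certificate).** A *word-level certificate* for $\varphi$ is a finite set of lemmas that is propositionally inconsistent with $\varphi$ when equations are treated as atoms. Its cost is the sum of their costs. We call $w$ its *rule size*.

The patterns may depend on $\varphi$. New terms, reuse of lemmas and propositional reasoning are all free. Transitivity and congruence are patterns, as are conditional rewrites.

**One equation is cheap.** Consider

$$(x_1\vee x_2)\vee(x_3\vee x_4)=(x_1\vee x_3)\vee(x_2\vee x_4).\tag{1}$$

We can prove it by showing that every node on each side lies below the other side. The same method works in general.

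**Lemma 2.3 (Unfolding).** An ACI lemma of cost $c$ follows propositionally from $O(c)$ table lemmas of rule size 7 whose patterns use the same operator.

*Proof.* Let the lemma be $t=s$, with operator $\circ$. Write $a\le b$ for the equation $a\circ b=b$. Start from $s\le s$ and walk down $s$, using that $a_1\circ a_2\le s$ implies $a_1\le s$ and $a_2\le s$. This puts every operand below $s$. Walk up $t$ with the converse implication to obtain $t\le s$. Derive $s\le t$ in the same way, and apply antisymmetry. ∎

Hence $N$ ACI equations over a pool of size $N$ have a certificate of cost $O(N^2)$. In the lower bounds we assume $w\ge7$ and, at a constant-factor loss, that all lemmas are table lemmas.

## 3 High-level Overview

**A false semantics.** Evaluate (1) on two-bit words, with $x_1=01$ and the other variables $00$. Suppose that the two bits are exchanged on the way from $x_1$ to $x_1\vee x_2$. The left side becomes $10$ and the right side $01$, so the equation appears false.

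The two paths from $x_1$ and the equation form a cycle with an odd number of exchanges. We decide for every pair of terms whether the bits are exchanged between them. A lemma can notice this only if the terms it inspects contain an odd cycle (§4).

**Counting false semantics.** A certificate must rule out every such semantics. We construct many of them and show that each lemma rules out few.

- For OR, there is one semantics for each of a constant fraction of the cells of an $n\times n$ matrix, where $n=N^{1-o(1)}$. A lemma matters only where a few rows meet a few columns (§5).
- For AND and OR, we consider many inputs to a butterfly network. For at least half of them, the certificate must fill a cycle of length $\Theta(\log N)$ with nearly $\log^2N$ lemmas. Monotonicity limits how many inputs one lemma can serve (§6).

## 4 A Twisted Semantics for Word-Level Lemmas

**Definition 4.1 (Probe and twist).** A *probe* is a pair of one-bit assignments $\rho^-\le\rho^+$ that differ in exactly one variable $x$. A term is *active* if it is 0 under $\rho^-$ and 1 under $\rho^+$. By monotonicity, every other term has the same value under both.

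A *twist* assigns a bit $\eta(t,t')$ to each unordered pair of distinct active terms. On all other pairs $\eta=0$. A table lemma is *flat* if there is a 0/1 function $\kappa$ with $\eta(t,t')=\kappa(t)\oplus\kappa(t')$ for all active terms $t,t'$ that it inspects.

**Definition 4.2 (Twisted value).** Let $\sigma$ exchange the bits of a two-bit word. The value $[t]$ of an inactive term is its one-bit value written twice. Set $[x]=01$. For an active term $t=t_1\circ t_2$, set

$$[t]=\sigma^{\eta(t,t_1)}[t_1]\ \circ\ \sigma^{\eta(t,t_2)}[t_2].$$

An equation $t=t'$ *holds under the twist* if $[t]=\sigma^{\eta(t,t')}[t']$.

**Lemma 4.3 (A certificate must see the twist).** If an equation listed in $\varphi$ fails under a twist, then every certificate of table lemmas for $\varphi$ contains a lemma that is not flat.

*Proof.* The twist gives a truth value to every atom and makes $\varphi$ true. It suffices to show that it also makes every flat lemma true.

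Take a flat lemma and extend its $\kappa$ by 0 to inactive terms. For each inspected term put $\nu(t)=\sigma^{\kappa(t)}[t]$. Values of inactive terms are fixed by $\sigma$. So an equation between inspected terms holds under the twist exactly when both sides have the same $\nu$.

We claim that $\nu(t)=\nu(t_1)\circ\nu(t_2)$ whenever $t=t_1\circ t_2$ and all three are inspected. For active $t$, apply $\sigma^{\kappa(t)}$ to Definition 4.2. For inactive $t$, each bit of $\nu(t_1)$ lies between the values of $t_1$ under $\rho^-$ and $\rho^+$, and likewise for $t_2$. By monotonicity, each bit of $\nu(t_1)\circ\nu(t_2)$ lies between the two values of $t$, which are equal. This proves the claim.

Thus $\nu$ is an ordinary evaluation of the lemma's pattern at width 2. Repeating the second bit embeds two-bit words into $W$-bit words and preserves $\vee,\wedge,0,1$. The pattern is true at width $W$, so it is true under $\nu$. ∎

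## 5 A Nearly Quadratic Bound for OR

**Theorem 5.1 (Cost of ACI normalization).** For infinitely many $N$ there is a condition $\varphi$ of size $N$ such that:

1. Every equation listed in $\varphi$ is an ACI lemma between OR-terms.
2. Every word-level certificate for $\varphi$ that uses only OR-terms and has rule size $w$ costs at least
$$\frac{N^2}{w^4\,2^{O(\log^{2/3}N)}}.$$

**Overview of the proof.** We build a matrix whose rows index equations and whose columns index variables (Layer 1). Its rectangles split into a few simple pieces (Layer 2), and its rows have small shared terms (Layer 3). The pieces then define a twist for each cell (Layer 4).

### 5.1 The Hard Condition

**Layer 1: A parity matrix.** Let $k$ be large and let $q$ be a prime with $2^{5k^2}\le q\le2^{5k^2+1}$. Let $E$ be the edge set of the complete graph on $\{0,\dots,k-1\}$, and let $m=|E|$. The *star* $E_v$ consists of the $k-1$ edges at $v$.

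Assign distinct points of $\mathbb F_q$ to the edges. Let $\mathcal C\subseteq\mathbb F_q^E$ consist of the evaluations of polynomials of degree at most $k-3$. This code has $n=q^{k-2}$ codewords, and any values on $k-2$ edges extend to exactly one of them. Put

$$p=\lceil2^{k+1}\ln n\rceil,\qquad K=(mp)^{2k}=2^{(2+o(1))k^2}.$$

For large $k$ we have $q\ge32kK^2$.

Rows $i$ and columns $j$ both range over $\mathcal C$. Given tables $h_e:\mathbb F_q^2\to\{0,1\}$, define

$$f_v(i,j)=\bigoplus_{e\in E_v}h_e(i_e,j_e),\qquad U=\{(i,j): f_v(i,j)=1\text{ for some }v\}.$$

Every edge lies in two stars, so $\bigoplus_vf_v=0$. In particular,

$$f_0(i,j)=1\ \text{ implies }\ f_v(i,j)=1\text{ for some }v\ne0.\tag{2}$$

**Lemma 5.2 (Choice of tables).** There are tables with the following properties.

1. At least half of the cells have $f_0=1$.
2. Take any $p$ rows and $p$ columns. Let $D$ be the set of edges on which two of the rows agree or two of the columns agree. If $|D|\le2k-6$ and $D$ contains no star, then one of the $p^2$ cells lies outside $U$.

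*Proof.* Choose all table entries independently and uniformly. Fix rows and columns as in the second property.

A cut with at least two vertices on each side has at least $2k-4$ edges, and every other cut is a star. So $E\setminus D$ is a connected spanning graph. The linear map that sends bits on its edges to parities at its vertices is therefore onto the even-weight vectors.

Condition on the tables of the edges in $D$. The $p^2$ cells read distinct entries of every remaining table. Their vectors $(f_v)_v$ are thus independent and uniform among the $2^{k-1}$ even-weight vectors. All the cells lie in $U$ with probability at most $\exp(-p^22^{1-k})\le n^{-4p}$. A union bound over at most $n^{2p}$ choices shows that the second property fails with probability less than $1/2$.

Complementing one table in $E_0$ complements $f_0$. So the first property holds with probability at least $1/2$, and some choice has both. ∎

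**Layer 2: Rectangles and blocks.** Fix such tables. A *rectangle* is a product $T\times X$ of a set of rows and a set of columns. It is a *$v$-block* if all its rows agree on an edge set $G$, all its columns agree on an edge set $F$, and $E_v\subseteq G\cup F$. A *line* is a single row or column. A rectangle inside a line is a $v$-block for every $v$.

**Lemma 5.3 (Blocks).**

1. For $v\ne v'$, the intersection of a $v$-block and a $v'$-block lies in a line.
2. Every rectangle contained in $U$ can be partitioned into at most $K$ blocks.

*Proof.* Two stars together have $2k-3$ edges. On each of them, either all rows or all columns of the intersection agree. One side therefore agrees on at least $k-2$ edges and has at most one codeword. This proves the first part.

For the second part we split $T\times X$ recursively. We maintain sets $G$ and $F$, initially empty, on which the rows and the columns agree. We stop if $G\cup F$ contains a star, or if $|G|$ or $|F|$ reaches $k-2$. In each case the current rectangle is a block.

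Otherwise, take a maximal $T'\subseteq T$ whose members differ pairwise on every edge outside $G$. Choose $X'\subseteq X$ in the same way for $F$. Since $|G\cup F|\le2k-6$, Lemma 5.2 shows that one of the two sets has fewer than $p$ members. Say it is $T'$.

By maximality, each row of $T$ agrees with a member of $T'$ on an edge outside $G$. So $T$ splits into at most $mp$ parts, and in each part we can add one edge to $G$. The recursion has depth less than $2k$, which gives at most $K$ blocks. ∎

**Layer 3: Shared terms for the rows.** Fix $v$ and list its star as $e_1,\dots,e_{k-1}$. For $2\le\ell\le k-1$, $a\in\mathbb F_q^\ell$, $b\in\mathbb F_q^{k-1-\ell}$ and a bit $\varepsilon$, we define a term $t(v,a,b,\varepsilon)$. It is an OR of the variables $x_j$ with

$$(j_{e_{\ell+1}},\dots,j_{e_{k-1}})=b\quad\text{and}\quad\bigoplus_{r\le\ell}h_{e_r}(a_r,j_{e_r})=\varepsilon.$$

For $\ell=2$, the vector $b$ fixes $k-3$ coordinates, so there are at most $q$ such variables. We join them in a binary tree, each once, and call the result a *base term*. An empty OR is $0$.

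For $\ell>2$, let $a'$ be $a$ without its last entry, and set

$$t(v,a,b,\varepsilon)=\bigvee_{y\in\mathbb F_q}t\big(v,\ a',\ (y,b),\ \varepsilon\oplus h_{e_\ell}(a_\ell,y)\big).$$

Let $t_{v,i}$ be the term with $\ell=k-1$, $a=(i_{e_1},\dots,i_{e_{k-1}})$ and $\varepsilon=1$. It contains $x_j$ exactly when $f_v(i,j)=1$. Define

$$u_i=0\vee t_{1,i}\vee\dots\vee t_{k-1,i},\qquad g_i=t_{0,i}\vee u_i.$$

The condition $\varphi$ asserts that not all of the equations $g_i=u_i$ hold. By (2), both sides of each equation have the same leaves. This proves part 1 of Theorem 5.1.

There are $2q^{k-1}$ indices for each $v$ and $\ell$, and each adds $O(q)$ nodes. Hence

$$n\le N=O(k^2q^k)=O(k^2q^2n).\tag{3}$$

Unfolding $g_i$ down to its base terms gives a binary tree with at most $kq^{k-3}+1$ leaves. We call it the *upper tree* of row $i$.

### 5.2 The Lower Bound

**Layer 4: A twist for each cell.** For an arbitrary OR-term $t$, let $X(t)$ be the set of columns $j$ such that $x_j$ occurs in $t$. Define

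$$R(t)=\{i:\{i\}\times X(t)\subseteq U\}\times X(t).$$

This rectangle lies in $U$. Fix a partition of it into at most $K$ blocks, and *label* each block with a vertex $v$ for which it is a $v$-block.

Now take a pair of terms $t,t'$. For every two blocks of $R(t)$ and $R(t')$ with different labels, choose a line containing their intersection. Call these at most $K^2$ lines *exceptional* for the pair. All choices so far are made once, independently of any cell.

Let $(i,j)$ be a cell with $f_0(i,j)=1$. Its probe sets $\rho^-(x_{j'})=1$ exactly when $(i,j')\notin U$, and sets all other variables to 0. The assignment $\rho^+$ also sets $x_j$ to 1.

If $t$ is active, then $(i,j)\in R(t)$. Put $\chi(t)=1$ if the block of $R(t)$ containing this cell has label 0, and $\chi(t)=0$ otherwise. The twist of the cell is

$$\eta(t,t')=1\iff\chi(t)\ne\chi(t')\text{ and column }j\text{ is exceptional for }t,t'.$$

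If $\chi(t)\ne\chi(t')$, then row $i$ or column $j$ is exceptional for the pair. So for active $t,t'$:

- **(C)** If column $j$ is not exceptional, then $\eta(t,t')=0$.
- **(R)** If row $i$ is not exceptional, then $\eta(t,t')=\chi(t)\oplus\chi(t')$.

**Lemma 5.4 (A lemma sees few twists).** A table lemma over OR-terms is flat for all but $w^4K^4$ cells.

*Proof.* The pairs of inspected terms have at most $w^2K^2$ exceptional lines in total. If column $j$ is not among them, take $\kappa=0$ by (C). If row $i$ is not among them, take $\kappa=\chi$ by (R). ∎

**Lemma 5.5 (Many twists falsify an equation).** For at least $n^2/4$ cells $(i,j)$ with $f_0(i,j)=1$, the equation $g_i=u_i$ fails under the twist of the cell.

*Proof.* There are at most $2kq^{k-1}$ indices of base terms. Discard a cell $(i,j)$ in any of three cases.

1. Column $j$ is exceptional for a parent–child pair in the upper tree of row $i$. This discards at most $n\cdot2kq^{k-3}K^2$ cells.
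2. Row $i$ is exceptional for a parent–child pair inside a base term that contains $x_j$. A base term has at most $2q$ such pairs and $q$ variables. This discards at most $4kq^{k+1}K^2$ cells.
3. Some base term $t=t(v,a,b,\varepsilon)$ in the upper tree of row $i$ contains $x_j$, and the cell has a label other than $v$ in $R(t)$.

To count the third case, fix the index $(v,a,b,\varepsilon)$. The cells in question lie in $\{i:(i_{e_1},i_{e_2})=a\}\times X(t)$. This is a $v$-block with $q^{k-4}$ rows and at most $q$ columns. By Lemma 5.3 it meets each block with another label in at most $q^{k-4}$ cells. So the third case discards at most $2kq^{k-1}\cdot Kq^{k-4}$ cells.

For $k\ge6$ the total is at most $8kK^2q^{2k-5}=8kK^2n^2/q\le n^2/4$. By Lemma 5.2, at least $n^2/4$ cells with $f_0=1$ remain. Fix one.

Every variable of $g_i$ is 0 under $\rho^-$. Hence a subterm of $g_i$ is active if it contains $x_j$, and otherwise has value $00$. Let $y=\sigma^{\chi(x_j)}(01)$.

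In an active base term $t$, property (R) applies along the path from $x_j$, because the second case is excluded. The twists telescope, so $[t]=\sigma^{\chi(t)}y$. Because the third case is excluded, this value is $\sigma y$ for $v=0$ and $y$ for $v\ne0$. By (2), both kinds of active base term occur.

Because the first case is excluded, (C) shows that no bits are exchanged in the upper tree. Therefore $[u_i]=y$ and $[g_i]=\sigma y\vee y=11$. These values differ with or without an exchange. ∎

*Proof of Theorem 5.1.* Part 1 was shown in Layer 3. By Lemmas 4.3 and 5.5, the certificate contains a non-flat lemma for each of $n^2/4$ cells. By Lemma 5.4, it has at least $n^2/(4w^4K^4)$ table lemmas. Both $q$ and $K$ are $2^{O(k^2)}$, and (3) gives $\log N=\Theta(k^3)$. So this number is at least $N^2/(w^42^{O(\log^{2/3}N)})$. ∎

## 6 A Superlinear Bound with Distributivity

We now allow all terms over AND and OR, and all sound patterns over them.

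Let $d$ be even and $n=2^d$. Take data variables $x_a$ for $a\in\{0,1\}^d$ and control variables $c_h^0,c_h^1$ for $1\le h\le d$. Write $\mathbf e_h$ for the $h$-th unit vector. The layer $L_h$ maps a family of terms $(y_a)$ to

$$(L_hy)_a=(c_h^0\wedge y_a)\vee(c_h^1\wedge y_{a\oplus\mathbf e_h}).$$

Set $o=L_d\cdots L_1x$ and $o'=L_1\cdots L_dx$. By distributivity the layers commute, so all equations $o_b=o'_b$ are valid. The condition $\psi$ asserts that not all of them hold. Its size is $N=\Theta(nd)$.

**Theorem 6.1 (Reversing a butterfly).** For every fixed rule size $w$, every word-level certificate for $\psi$ over AND and OR costs

$$\Omega\big(N\log N/(\log\log N)^2\big).$$

For a sufficiently large constant $w$, there is one of cost $O(N\log N)$.

**The probes.** For $a,s\in\{0,1\}^d$, set $c_h^{s_h}=1$ and $c_h^{1-s_h}=0$. Under $\rho^-$, set $x_{a'}=1$ exactly when $a'<a$ in lexicographic order. Under $\rho^+$, also set $x_a=1$. Any further variables are 0.

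For fixed $s$ these assignments form a chain, so monotonicity gives:

- **(M)** For each $s$, every term is active for at most one $a$.

**The cycle of a probe.** Let $b=a\oplus s$. In each layer of each network, exactly one AND node and one OR node are active. They form paths from $x_a$ to $o_b$ and to $o'_b$. The pair $(o_b,o'_b)$ closes these paths into a cycle.

Every gate on the paths has a neutral second input. So $o_b=o'_b$ fails under a twist exactly when $\eta$ has odd sum around the cycle.

Give $x_a$ position 0 in $\mathbb Z_{2d}$. The active nodes of the $h$-th layer applied get position $h$ in the first network and $2d-h$ in the second. The OR nodes at these two positions have indices

$$(b_1,\dots,b_h,a_{h+1},\dots,a_d)\quad\text{and}\quad(a_1,\dots,a_{d-h},b_{d-h+1},\dots,b_d).$$

Within a layer, different indices give different terms, and an AND node determines its parent. So the term at position $\pi$ determines letters $\pi+1,\dots,\pi+d$ of the cyclic word $a_1\cdots a_db_1\cdots b_d$.

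Cut the cycle at $x_a$, at $o_b$, and at the OR nodes in positions $d/2$ and $3d/2$. This gives four consecutive arcs $P_1,\dots,P_4$, each including its endpoints. Positions on opposite arcs are at cyclic distance at least $d/2$.

**The graph of a certificate.** Suppose that a certificate has $S\le nd^2$ table lemmas. Call a term *busy* if more than $4wd^2$ lemmas inspect it. Let $\Gamma$ be the graph on all other terms in which two terms are adjacent if one lemma inspects both. Its degree is at most $\Delta=4w^2d^2$. Put

$$r=\left\lfloor\frac{d}{4\log_2\Delta}\right\rfloor.$$

A probe is *good* if no busy term is active and both pairs of opposite arcs are at distance at least $r$ in $\Gamma$.

**Lemma 6.2 (Many probes are good).** For large $d$, at least half of the $n^2$ probes are good.

*Proof.* Choose $(a,s)$ uniformly, so that $(a,b)$ is uniform too. There are at most $wS/(4wd^2)\le n/4$ busy terms. By (M), one of them is active with probability at most $1/4$.

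Fix two positions at cyclic distance at least $d/2$. Terms at these positions together determine at least $3d/2$ bits of $(a,b)$. A given pair of terms therefore occupies them with probability at most $n^{-3/2}$.

There are at most $4d^2$ pairs of positions and $6n$ candidates for the first term. Each candidate has at most $\Delta^r\le n^{1/4}$ terms at distance less than $r$ in $\Gamma$. So two opposite arcs are too close with probability at most $24d^2n^{-1/4}$, which is below $1/4$ for large $d$. ∎

**Lemma 6.3 (Filling the cycle).** For a good probe, at least $r^2$ lemmas inspect an active term.

*Proof.* Fix $\alpha,\beta\in\{0,\dots,r-1\}$. For active $t$, let $f(t)$ indicate that $t$ is within distance $\alpha$ of $P_1$ in $\Gamma$. Let $g(t)$ indicate that it is within distance $\beta$ of $P_2$. Then $f$ is 1 on $P_1$ and 0 on $P_3$, while $g$ is 1 on $P_2$ and 0 on $P_4$. Define

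$$\eta(t,t')=1\iff f(t)=f(t')=1\text{ and }g(t)\ne g(t').$$

This twist vanishes along $P_2$, $P_3$ and $P_4$. Along $P_1$ it records the changes of $g$. Their number is odd, because $P_1$ runs from $P_4$ to $P_2$. Hence $o_b=o'_b$ fails, and Lemma 4.3 gives a lemma that is not flat.

Both $f$ and $g$ must vary on the active terms of this lemma. Indeed, if $g$ is constant or $f$ is always 0, then $\kappa=0$ makes it flat. If $f$ is always 1, then $\kappa=g$ does.

The active terms of a lemma are pairwise adjacent in $\Gamma$. Their distances from an arc thus differ by at most 1, so $f$ varies on them for at most one $\alpha$, and $g$ for at most one $\beta$. The $r^2$ choices of $(\alpha,\beta)$ therefore give different lemmas. ∎

*Proof of Theorem 6.1.* If $S>nd^2$, the lower bound holds. Otherwise, count pairs of a probe and a lemma that inspects a term active for that probe. Lemmas 6.2 and 6.3 give at least $n^2r^2/2$ pairs, and (M) gives at most $nwS$. Hence

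$$S\ge\frac{nr^2}{2w}=\Omega\Big(\frac{nd^2}{\log^2d}\Big).$$

For the upper bound, reverse the layers by odd–even transposition sort. This takes $d$ rounds, each exchanging disjoint pairs of adjacent layers. The equality of two consecutive networks follows layer by layer, with a constant number of commutation and congruence lemmas per node. The total is $O(nd^2)$. ∎

## 7 Consequences for Keel

We use the rules and the cost bound of Keel as described in [1].

**From Keel certificates to word-level certificates.** Take a Keel certificate that does not bit-blast and whose bit-vector atoms are equations between AND/OR terms. Its steps on formulas are propositional, so they are free in our model. An equality or REWRITE step on words gives the table lemma "the premises imply the conclusion." Its rule size is bounded, because the table is finite and arities are at most 255.

An ACI_NORM step on words gives an ACI lemma. A step of ABSORB or EVALUATE unfolds into a constant number of table lemmas per node visited. Every step and every visit takes time, and Keel runs in time $O(B)$ on inputs of size $B$. An accepted certificate of this kind therefore gives a word-level certificate of cost $O(B)$.

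**Corollary 7.1 (Specification versus budget).** Keel's Lean specification accepts a certificate of size $O(N)$ for the condition $\varphi$ of Theorem 5.1. Any certificate for $\varphi$ that the C checker accepts has size at least $N^{2-o(1)}$, provided it does not bit-blast and its bit-vector atoms are equations between OR-terms. This remains true with any finite sound rewrite table, and with the fixed limits on depth and normal-form size removed, as long as the linear time bound is kept.

*Proof.* The short certificate proves each $g_i=u_i$ by ACI_NORM, combines the equations by AND_INTRO, and contradicts the assumption $\varphi$. The lower bound follows from Theorem 5.1 and the translation above. ∎

**Caching normal forms.** Theorem 5.1 also limits faster normalizers. Suppose that sets of variables are stored as shared binary tries, with a memoized union operation. Read each trie as an OR-term. A recursive call is then justified by one pattern: $a_0\vee b_0=c_0$ and $a_1\vee b_1=c_1$ imply

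$$(a_0\vee a_1)\vee(b_0\vee b_1)=c_0\vee c_1.$$

A run yields a certificate with $O(1)$ lemmas per input node and per distinct call. It must therefore make $N^{2-o(1)}$ distinct calls on $\varphi$.

**More operators.** The bounds tolerate operators that only move or fix bits.

**Proposition 7.2.** Allow, in addition, arbitrary constants, shifts and masks by constants, extraction, concatenation, and zero and sign extension, at widths up to 255. If every pattern is a Horn clause, the lower bounds of Theorems 5.1 and 6.1 still hold up to a constant factor.

*Proof.* Each output bit of a new operator is a constant or an input bit. Replace every term by the tuple of terms for its bits, and every equation by the conjunction of its bit equations. This removes the new operators and preserves propositional inconsistency.

An ACI lemma becomes at most 255 ACI lemmas. A pattern becomes a conjunction of Horn clauses with $O(w)$ subterms that is true at width 1. Horn clauses are preserved by products, so it is true at width 2. Finally, the copy of the condition on bit 0 implies the translated condition. We obtain a certificate for that copy at width 2, to which the theorems apply. ∎

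## 8 Related Work

**Checking and elaborating certificates.** Keel [1] proves linear resource bounds and reports that no certificate in its corpus exhausts them. It does not claim completeness. RARE [3] and Carcara [4] turn coarse solver steps into finer ones, and Flatt et al. [5] study small congruence proofs with sharing. Theorem 5.1 bounds every elaboration of ACI_NORM into word-level reasoning about OR-terms.

**Lower bounds for equational proofs.** The closest earlier results we know restrict the form of the proof. Sleator, Tarjan and Thurston [6] show that transforming one tree into another by associativity and commutativity can take $\Omega(n\log n)$ moves, in a model without shared lemmas. Hrubeš and Tzameret [7] prove exponential bounds for restricted equational proofs of polynomial identities. Our certificates have arbitrary depth, auxiliary terms and reuse.

**Propositional proof systems.** Exponential bounds are known for non-classical logics with implication; see Jeřábek [8]. The classical quadratic size bounds for Frege systems count symbols without sharing, and give only linearly many steps [9]. The system of Theorem 6.1 corresponds to the monotone sequent calculus [10] with circuits in place of formulas. We know of no earlier superlinear bound for it. Ours concerns the joint derivation of many equations, much like a circuit lower bound for a function with many outputs.

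**Monotone computation.** Lower bounds for OR-circuits use matrices without large all-ones rectangles, following Nechiporuk; see the survey [11]. Related bounds are known for combinatorial Boolean matrix multiplication [12] and monotone Orthogonal Vectors [13]. These concern the cost of computing a function. In our conditions both sides have small circuits, and the cost lies in proving that they agree.

**Sources of the techniques.** The twisted semantics is a double cover, in the spirit of Cai, Fürer and Immerman [14]. Counting the false semantics that one step excludes follows Razborov's approximation method [15].

The matrix composes Tseitin's parity constraints [16] with two-party tables, as in lifting [17]. Lemma 5.3 adapts the recursion of the sunflower lemma [18], and Layer 3 is a form of Yates's algorithm.

Property (M) is the observation behind the lower bounds for monotone shifting and merging networks [19]. Lemma 6.3 is a discrete version of Besicovitch's inequality, which bounds the area of a quadrilateral from below by the product of the distances between opposite sides [20].

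## 9 Conclusion

For word-level reasoning about OR, a linear work budget can force a nearly quadratic growth in certificate size. No table of bounded-size rules avoids this, and quadratic growth always suffices to unfold ACI steps. With AND and distributivity, some conditions still need superlinear work. We leave open whether that second bound can be raised to $N^{1+\varepsilon}$, and whether a superlinear bound holds for certificates that bit-blast.

## 10 AI Use

An AI system developed the results and wrote this paper. The proofs have not been machine-checked. Statements about Keel rest on its published description, and no experiments were run on its code.

## References

[1] Y. Cai, T.-C. Chang, S. Nagarakatte. Keel: A verified in-kernel proof checker for proof-carrying BPF. arXiv:2611.11117, 2026.

[2] H. Sun, Z. Su. Prove it to the kernel: Precise extension analysis via proof-guided abstraction refinement. SOSP 2025.

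[3] A. Nötzli et al. Reconstructing fine-grained proofs of rewrites using a domain-specific language. FMCAD 2022.

[4] B. Andreotti, H. Lachnitt, H. Barbosa. Carcara: An efficient proof checker and elaborator for SMT proofs in the Alethe format. TACAS 2023.

[5] O. Flatt et al. Small proofs from congruence closure. FMCAD 2022. arXiv:2209.03398.

[6] D. Sleator, R. Tarjan, W. Thurston. Short encodings of evolving structures. SIAM J. Discrete Math., 1992.

[7] P. Hrubeš, I. Tzameret. The proof complexity of polynomial identities. CCC 2009.

[8] E. Jeřábek. A simplified lower bound for implicational logic. arXiv:2303.15090, 2023.

[9] S. Buss. Some remarks on lengths of propositional proofs. Arch. Math. Logic, 1995.

[10] A. Atserias, N. Galesi, P. Pudlák. Monotone simulations of non-monotone proofs. J. Comput. Syst. Sci., 2002.

[11] S. Jukna, I. Sergeev. Complexity of linear Boolean operators. Found. Trends Theor. Comput. Sci., 2013.

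[12] D. Das, M. Koucký, M. Saks. Lower bounds for combinatorial algorithms for Boolean matrix multiplication. STACS 2018. arXiv:1801.05202.

[13] T. Choudhury, N. Limaye, K. Sreenivasaiah, S. Srinivasan. New and improved concrete lower bounds for Orthogonal Vectors. arXiv:2607.23799, 2026.

[14] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

[15] A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. Dokl. Akad. Nauk SSSR, 1985.

[16] G. Tseitin. On the complexity of derivation in propositional calculus. 1968.

[17] R. Raz, P. McKenzie. Separation of the monotone NC hierarchy. Combinatorica, 1999.

[18] P. Erdős, R. Rado. Intersection theorems for systems of sets. J. London Math. Soc., 1960.

[19] N. Pippenger, L. Valiant. Shifting graphs and their applications. J. ACM, 1976.

[20] A. Besicovitch. On two problems of Loewner. J. London Math. Soc., 1952.
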